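\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Law}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Weak}{\operatorname{Weak}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\Lim}{\operatorname{Lim}}

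\title[Discretizing the common noise]{Convergence and Spurious Limits of Equilibria in Mean-Field Games of Optimal Stopping with Discretized Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider mean-field games of optimal stopping with finite horizon, heterogeneous agents, bounded continuous rewards and an observed Brownian common noise. We ask what happens to strong randomized equilibria when the conditioning on the noise is replaced by conditioning on finer and finer countable partitions. Over all sequences of partitions, the limits in law of approximate equilibria are exactly the correlated equilibria. For a given sequence, they are the weak equilibria for every reward if and only if the sequence is asymptotically causal. No coordinatewise quantization of the Karhunen--Lo\`eve expansion has this property. Indeed, there is a single game with a unique weak equilibrium in which every sufficiently fine quantizer of this kind has an exact equilibrium bounded away from the true one. Under strict Lasry--Lions monotonicity, or under strategic complementarity with a unique strong equilibrium, every sequence of partitions gives the right limit.
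\end{abstract}

\maketitle

\noindent\textbf{Keywords}: mean-field game of optimal stopping, common noise, functional quantization, correlated equilibrium, immersion property

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 60G40, 91A55, 60G15

\section{Introduction}

Mean-field games, which go back to \cite{HMC} and \cite{LL}, describe large populations in which each agent reacts to the distribution of the others' choices. When the agents share a source of risk, this distribution is a conditional law given the common noise, and the compactness needed for a fixed point argument is lost. The standard remedy, due to \cite{CDL16}, is to condition on a finite partition first and to refine the partition afterwards. A general account can be found in \cite{CD}.

For games of optimal stopping, Ferrari and Pajola \cite{FP}, building on He, Tan and Zou \cite{HTZ}, treat the first half of this programme. They study strong randomized equilibria for a common noise generated by an \emph{arbitrary} countable partition, which need not be related to the agents' filtration. This freedom is attractive when a Brownian motion is to be approximated. It allows, for instance, the product quantizers of the Karhunen--Lo\`eve expansion, which attain the optimal rate of mean-square approximation with a given number of scenarios (see \cite{LP} and \cite{PP}). In \cite[Section 2.2]{HTZ} it is suggested that a further approximation would reach a general common noise, usually in a weak formulation. This paper asks whether the choice of the partitions matters for the limit.

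Our main contribution is a necessary and sufficient condition on the partitions. We work with a finite horizon, a Brownian motion $B$ observed by all agents, and an independent private noise that includes a uniformly distributed type. As in \cite{CDL17}, rewards may depend on the whole conditional law of the stopping times, and we take them bounded and continuous. We call a sequence of partitions \emph{asymptotically causal} if the cell averages of a bounded quantity known at time $s$ are nearly known at any later time $t$, uniformly over such quantities. Theorem \ref{thm:main} shows that the limits of discretized approximate equilibria are the weak equilibria, for every reward, exactly when this condition holds. When it fails, there is a game with a unique weak equilibrium and a sequence of exact discretized equilibria that does not converge to it. If the game begins before the noise does, one can even arrange that, along a subsequence, \emph{all} exact discretized equilibria stay away from it.

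The reason is that a cell average can mix what is known at time $s$ with what is revealed later. In the discretized game, agents are then unsure how many of them have already stopped, although in the true game they know this number. The uncertainty need not vanish as the cells shrink, since strategies can move to ever finer features of the noise. In the limit these features act as private signals about a sunspot. Theorem \ref{thm:limits} makes this precise: as the partitions vary, the limits of approximate equilibria fill out the set of correlated equilibria.

The condition separates two standard schemes. Partitions of the increments over short time intervals are asymptotically causal. Coordinatewise partitions of the Karhunen--Lo\`eve coefficients never are, however the cells are chosen. By Theorem \ref{thm:KL}, one game, whose reward does not even involve $B$, has a spurious equilibrium for each sufficiently fine partition of this kind. In addition, we show that monotonicity protects against the phenomenon. With strategic complementarity all limits lie between the extremal strong equilibria, and with strict Lasry--Lions monotonicity there is only one possible limit.

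The closest earlier works are \cite{FP}, \cite{HTZ} and the papers \cite{CDL16}, \cite{CDL17} of Carmona, Delarue and Lacker, who introduced weak equilibria with common noise. The discretization in \cite{CDL16} is adapted by construction, and the compactness part of our argument follows the method of \cite{CDL16}, \cite{CDL17} and \cite{La}. To our knowledge, the necessity of a causality condition, the description of the limits without it, and the failure of Karhunen--Lo\`eve quantization are new. Other approaches to mean-field games of stopping include \cite{Be}, \cite{BDT}, \cite{CDD} and \cite{Nu}, while \cite{DNTW} studies discretization in time for controlled games. Correlated equilibria are due to \cite{Au}, and a mean-field version appears in \cite{CF}. In static games it is well known that oscillating strategies can create correlation in the limit \cite{MW}, and that equilibria are sensitive to the way information is approximated \cite{MS}. Averaging opponents' behaviour over cells is also the idea behind \cite{Je}. Finally, the need to respect the flow of information is familiar in stochastic programming \cite{PfP}. There the discretization changes the decision maker's filtration, whereas here that filtration is left untouched.

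Section \ref{sec:form} sets up the game and its discretizations. Section \ref{sec:cont} contains the results for general continuous rewards, and Section \ref{sec:mon} those for monotone rewards. An approximation lemma is proved in Appendix \ref{app}.

\section{Formulation of the problem}\label{sec:form}

\subsection{Preliminaries and notation}
Fix $r\ge0$ and let $\T:=[-r,1]$. The common noise starts at time $0$. The usual case is $r=0$, and we need $r>0$ only where we say so. Let $\Pp$ be the compact space of probability measures on $\T$, with the Wasserstein distance
\[
d(\mu,\mu'):=\int_\T|\mu[-r,t]-\mu'[-r,t]|\,dt .
\]
The symbol $\|\cdot\|$ denotes an $L^2$ norm or the corresponding operator norm.

The private noise lives on a fixed filtered space $(\Omega^1,\Hh,(\Hh_t)_{t\in\T},\pr^1)$ satisfying the usual conditions. We assume that $L^2(\Omega^1)$ is separable and that there is an $\Hh_{-r}$-measurable uniform random variable $U$, the agent's type.

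A \emph{basis} is a filtered space $(\Omega^0,\B,(\B_t)_{t\in\T},\pr^0)$ satisfying the usual conditions and carrying a real $(\B_t)$-Brownian motion $B$ on $[0,1]$. For $t<0$ we set $B_t=0$ and require $\B_t$ to be trivial. The \emph{canonical basis} is the Wiener space with its augmented natural filtration. On it we write
\[
\Gg:=\sigma(B),\qquad P_t:=\E[\,\cdot\,|\B_t].
\]
Given a basis, the agent acts on the product $\Omega:=\Omega^0\times\Omega^1$ and observes the usual augmentation $(\F_t)$ of $(\B_t\otimes\Hh_t)$.

A \emph{strategy} is a randomized stopping time, that is, a $\T$-valued stopping time $\tau(\omega,v)$ on $\Omega\times[0,1]$, where the uniform coordinate $v$ is known from the start. Expectations and conditional laws include the integration in $v$. We identify $\tau$ with the process $A_t:=\operatorname{Leb}\{v:\tau(\cdot,v)\le t\}$. This process is adapted, right-continuous, nondecreasing and $[0,1]$-valued, with $A_1=1$. Every such process comes from the strategy $\inf\{t:A_t\ge v\}$. We put $\|A-A'\|_1:=\E\int_\T|A_t-A'_t|\,dt$.

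\begin{theorem}[cf. Theorem 1.5 in \cite{BC}]\label{thm:BC}
The set of strategies is convex, and it is compact for the weak topology of $L^2(\Omega\times\T)$.
\end{theorem}

By integration by parts, this is the Baxter--Chacon topology, generated by the maps $\tau\mapsto\E[Y\phi(\tau)]$ with $Y\in L^1(\Omega)$ and $\phi\in C(\T)$. Sums of products $Y\phi$ are dense in $L^1(\Omega;C(\T))$. Hence $\tau\mapsto\E[G_\tau]$ is continuous for every bounded measurable process $G$ with continuous paths.

\begin{lemma}\label{lem:step}
For each $t$, let $\mathcal D_t$ be a family of $[0,1]$-valued $\F_t$-measurable random variables whose $L^1$ closure contains all $[0,1]$-valued $\F_s$-measurable ones, for all $s<t$. Consider grids $-r=t_0<t_1<\dots<t_{N+1}=1$ with $t_1,\dots,t_N\ne0$. The strategies
\begin{equation}\label{eq:step}
A'_t=\max\{a_j:1\le j\le N,\ t_j\le t\}\quad(t<1),\qquad A'_1=1,
\end{equation}
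where $a_j\in\mathcal D_{t_j}$ and $\max\emptyset=0$, are dense for $\|\cdot\|_1$.
\end{lemma}

\begin{proof}
Let the grid have mesh $h$, and let $A$ be any nondecreasing $[0,1]$-valued process. The choice $a_j=A_{t_{j-1}}$ gives an error of at most $2h$, by a telescoping sum. For general $a_j$ it follows that
\begin{equation}\label{eq:steperr}
\|A'-A\|_1\le2h+(1+r)\sum_{j=1}^N\E|a_j-A_{t_{j-1}}|.
\end{equation}
If $A$ is a strategy, the right-hand side can be made arbitrarily small.
\end{proof}

We also use the following standard fact. Suppose that $(B,Y_n)\to(B,Y)$ in law, where $Y_n$ and $Y$ take values in a compact metric space. Then
\begin{equation}\label{eq:stable}
\E\,\Psi(B,Y_n)\to\E\,\Psi(B,Y)
\end{equation}
for every bounded measurable $\Psi$ that is continuous in its second argument. Indeed, the law of $B$ is fixed, and $b\mapsto\Psi(b,\cdot)$ is an $L^1$ limit of bounded continuous maps.

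\subsection{The mean-field game of optimal stopping and its discretizations}
The word \emph{reward} always refers to a function of the following kind.

\begin{assumption}
The function $F:C([0,1])\times\Omega^1\times\T\times\Pp\to\mathbb R$ is bounded, measurable, and jointly continuous in its last two arguments.
\end{assumption}

For a $\B$-measurable random measure $m$, the agent maximizes
\[
J(\tau,m)=J(A,m):=\E\,F(B,\omega^1,\tau,m)=\E\int_\T F(B,\omega^1,t,m)\,dA_t .
\]
The functional of \cite{FP}, when its running and terminal rewards depend on the realized value of $m$, corresponds to $F=\int_0^te^{-\rho u}h\,du+e^{-\rho t}g$. As in \cite{CDL17}, we do not ask $F$ to be adapted.

The map $(\lambda,\mu)\mapsto\int F(b,\omega^1,t,\mu)\lambda(dt)$ is uniformly continuous on $\Pp^2$ for each $(b,\omega^1)$. By Markov's inequality and dominated convergence, there is a nondecreasing function $w$ with $w(0+)=0$ such that
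\begin{equation}\label{eq:mod}
|J(A,m)-J(A',m')|\le w\big(\|A-A'\|_1+\E\,d(m,m')\big).
\end{equation}
This holds on every basis, and also when $A$ and $A'$ are not adapted.

\begin{definition}
Fix a basis, a $\sigma$-algebra $\Cc\subseteq\B$ and $\varepsilon\ge0$. A pair $(m,\tau)$ is a \textbf{$(\Cc,\varepsilon)$-equilibrium} if
\[
m=\Law(\tau\,|\,\Cc)\qquad\text{and}\qquad J(\tau,m)\ge\sup_{\sigma}J(\sigma,m)-\varepsilon,
\]
the supremum being over all strategies. For $\varepsilon=0$ we speak of a \textbf{$\Cc$-equilibrium}. It is called
\begin{itemize}
\item \textbf{strong} if the basis is canonical and $\Cc=\Gg$;
\item \textbf{weak} if the basis is arbitrary and $\Cc=\B_1$;
\item \textbf{correlated} if the basis is arbitrary and $\Cc\supseteq\sigma(B)$.
\end{itemize}
The \textbf{law} of an equilibrium is the law of $(B,m)$. The sets of laws of weak and of correlated equilibria are denoted by $\Weak(F)$ and $\Cor(F)$.
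\end{definition}

A $\Cc$-equilibrium is what \cite{FP} calls a strong randomized equilibrium for the common noise $\Cc$. Weak equilibria, in the spirit of \cite{CDL17}, allow public sunspots, and $m[-r,t]$ is known at time $t$. In a correlated equilibrium, the information in $\B_t$ that lies outside $\Cc$ is averaged out in $m$. It therefore acts as a private signal, and $m[-r,t]$ need not be known at time $t$.

We say that $F$ is \emph{well posed} if it has a strong equilibrium $(m^*,\tau^*)$ and every weak equilibrium satisfies $m=m^*(B)$ a.s.

By a \emph{partition} we mean a sub-$\sigma$-algebra of $\Gg$, on the canonical basis, generated by finitely or countably many disjoint cells.

\begin{definition}
A \textbf{discretization} is a sequence of partitions $(\Gg_n)$ such that $\E[\zeta|\Gg_n]\to\zeta$ in $L^2$ for all $\zeta\in L^2(\Gg)$. We write $\Lim(F,(\Gg_n))$ for the set of all limit points of laws of $(\Gg_n,\varepsilon_n)$-equilibria, over all sequences $\varepsilon_n\to0$.
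\end{definition}

The next statement is the counterpart of the existence theorem of \cite{FP}. Our rewards are not of the form required there, so we give a direct proof.

\begin{proposition}\label{prop:exist}
For every reward and every partition $\Cc$ there is a $\Cc$-equilibrium.
\end{proposition}

\begin{proof}
On the canonical basis the set of strategies is convex, compact and metrizable. If $\tau_k\to\tau$, then $\Law(\tau_k|\Cc)\to\Law(\tau|\Cc)$ on each cell of positive probability. By \eqref{eq:mod}, the map $(\sigma,\tau)\mapsto J(\sigma,\Law(\tau|\Cc))$ is jointly continuous. It is affine in $\sigma$, so the Kakutani--Fan--Glicksberg theorem applies to the best response correspondence.
\end{proof}

\section{Convergence of discretized equilibria under continuity conditions}\label{sec:cont}

\subsection{The possible limits}
We first determine what can happen when nothing is assumed about the partitions. This rests on a compactness lemma and on its converse.

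\begin{lemma}\label{lem:compact}
Let $\Cc_n\subseteq\Gg$ be $\sigma$-algebras with $\E[\zeta|\Cc_n]\to\zeta$ in $L^2$ for all $\zeta\in L^2(\Gg)$. Let $(m_n,A^n)$ be $(\Cc_n,\varepsilon_n)$-equilibria on the canonical basis, with $\varepsilon_n\to0$. Then their laws are tight, and all limit points belong to $\Cor(F)$. If $\Cc_n=\Gg$ for all $n$, the limit points belong to $\Weak(F)$.
\end{lemma}

\begin{proof}
\textit{Step a.} Let $\mathcal R\subset L^2(\Omega^1\times\T)$ be the set of strategies on $\Omega^1$ alone. It is compact and metrizable for the weak topology. For $\nu\in\mathcal R$, let $\pi(\nu)\in\Pp$ be the law of the corresponding time, and set
\[
\Phi(b,\nu,\mu):=\E^1\int_\T F(b,\cdot,t,\mu)\,d\nu_t .
\]
The map $\pi$ is continuous, and $\Phi$ is continuous in $(\nu,\mu)$.

The section $\nu_n(\omega^0):=A^n(\omega^0,\cdot)$ is an $\mathcal R$-valued random variable, and $\nu_n\one_{[-r,t]}$ is $\B_t$-measurable. The triples $(B,\nu_n,m_n)$ are tight. We pass to a subsequence along which they converge in law to some $(B,\nu,m)$.

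On the limit space, let $(\B_t)$ be the usual augmentation of the filtration generated by $(B_{\cdot\wedge t},\nu\one_{[-r,t]})$. Independence of this pair from the later increments of $B$ passes to the limit, and $\nu\one_{[-r,0]}$ is deterministic. We therefore have a basis.

Regard $\nu$ as an element of $L^2(\Omega^0\times\Omega^1\times\T)$. Its time average over $[u,u']$ is $\B_{u'}\otimes\Hh_{u'}$-measurable, and a.s. nondecreasing in $u$ and $u'$. For $t<1$ let $A_t$ be the infimum of these averages over rationals $t<u<u'\le1$, and let $A_1=1$. Then $A$ is a strategy and a version of $\nu$. In particular, $\Law(\tau|\B)=\pi(\nu)$ and $J(A,m)=\E\,\Phi(B,\nu,m)$.

\smallskip
\textit{Step b.} We check consistency. Let $\zeta$ be a bounded Borel function of $B$, and let $\psi\in C(\Pp)$ and $\phi\in C(\T)$. Since $m_n=\E[\pi(\nu_n)|\Cc_n]$,
\[
\E\big[\zeta\,\psi(m_n)\langle\pi(\nu_n)-m_n,\phi\rangle\big]
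=\E\big[(\zeta-\E[\zeta|\Cc_n])\,\psi(m_n)\langle\pi(\nu_n)-m_n,\phi\rangle\big]\to0 .
\]
By \eqref{eq:stable}, $m=\E[\pi(\nu)|\Cc]=\Law(\tau|\Cc)$ for $\Cc:=\sigma(B,m)$. If $\Cc_n=\Gg$, then $m_n=\pi(\nu_n)$, and so $m=\pi(\nu)=\Law(\tau|\B_1)$.

\smallskip
\textit{Step c.} We check optimality. Apply Lemma \ref{lem:step} to the family $\mathcal D_t$ of variables
\[
\sum_i\one_{H_i}(\omega^1)f_i(B_{\cdot\wedge t},\nu\one_{[-r,t]}),
\]
where $(H_i)$ is a finite $\Hh_t$-measurable partition and the $f_i$ are continuous with values in $[0,1]$. The payoff against $m$ of a resulting strategy has the form $\E\,\Psi(B,\nu,m)$, with $\Psi$ as in \eqref{eq:stable}. Substituting $\nu_n$ for $\nu$ in its definition gives a strategy on the canonical basis. Hence
\[
\E\,\Phi(B,\nu_n,m_n)\ge\E\,\Psi(B,\nu_n,m_n)-\varepsilon_n .
\]
We let $n\to\infty$ and conclude by density and \eqref{eq:mod}.
\end{proof}

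The converse is proved in Appendix \ref{app}. Distances between laws refer to the Prokhorov metric.

\begin{lemma}\label{lem:dense}
Let $\lambda\in\Cor(F)$ and $\eta>0$, and let $\Cc_0$ be a finite partition. There are a finite partition $\Cc_1\supseteq\Cc_0$ and a $(\Cc_1,\eta)$-equilibrium whose law is within $\eta$ of $\lambda$. If $\lambda\in\Weak(F)$, there is also a $(\Gg,\eta)$-equilibrium on the canonical basis whose law is within $\eta$ of $\lambda$.
\end{lemma}

\begin{theorem}\label{thm:limits}
For every reward $F$ and every discretization $(\Gg_n)$,
\[
\Weak(F)\subseteq\Lim(F,(\Gg_n))\subseteq\Cor(F).
\]
Moreover, each element of $\Cor(F)$ belongs to $\Lim(F,(\Gg_n))$ for some discretization by increasing finite partitions.
\end{theorem}

\begin{proof}
The second inclusion is Lemma \ref{lem:compact}. For the first, let $(m,\tau)$ be a $(\Gg,\eta)$-equilibrium given by Lemma \ref{lem:dense}. Then $\Law(\tau|\Gg_n)\to m$ in probability. By \eqref{eq:mod}, $(\Law(\tau|\Gg_n),\tau)$ is a $(\Gg_n,2\eta)$-equilibrium for all large $n$. It remains to let $\eta\to0$ slowly with $n$.

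For the last claim, fix events $(E_n)$ generating $\Gg$ and let $\Gg_0$ be trivial. Obtain $\Gg_n$ from Lemma \ref{lem:dense} with $\Cc_0=\Gg_{n-1}\vee\sigma(E_n)$ and $\eta=1/n$.
\end{proof}

\subsection{A necessary and sufficient condition for convergence}
For a partition $\Cc$ and times $s<t$, define
\[
\Delta(\Cc;s,t):=\sup\Big\{\big\|(I-P_t)\,\E[\xi|\Cc]\big\|:\ \xi\text{ is }\B_s\text{-measurable},\ |\xi|\le1\Big\}.
\]
This number lies in $[0,1]$. It is nondecreasing in $s$, nonincreasing in $t$, and zero for $s\le0$.

\begin{definition}
A sequence of partitions $(\Gg_n)$ is \textbf{asymptotically causal} if $\Delta(\Gg_n;s,t)\to0$ for all $0<s<t<1$.
\end{definition}

For each fixed $\xi$ the norm above tends to zero along every discretization. The content of the definition is the uniformity in $\xi$.

\begin{theorem}\label{thm:main}
For a discretization $(\Gg_n)$, the following are equivalent.
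\begin{enumerate}
\item[(a)] $(\Gg_n)$ is asymptotically causal.
\item[(b)] $\Lim(F,(\Gg_n))=\Weak(F)$ for every reward $F$.
\item[(c)] For every well-posed reward, every sequence of $\Gg_n$-equilibria satisfies $m_n\to m^*$ in probability.
\end{enumerate}
If $r>0$, they are also equivalent to the following.
\begin{enumerate}
\item[(d)] For every well-posed reward, some sequence of $\Gg_n$-equilibria satisfies $m_n\to m^*$ in probability.
\end{enumerate}
\end{theorem}

The proof rests on three propositions. The first shows that, under (a), discretized equilibria are close to approximate equilibria of the true game on the same probability space.

\begin{proposition}\label{prop:suff}
Let $(\Gg_n)$ be an asymptotically causal discretization, and let $(m_n,A^n)$ be $(\Gg_n,\varepsilon_n)$-equilibria with $\varepsilon_n\to0$. Then there are $(\Gg,\varepsilon'_n)$-equilibria $(\hat m_n,\hat A^n)$ with $\varepsilon'_n\to0$ and $\E\,d(m_n,\hat m_n)\to0$.
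\end{proposition}

\begin{proof}
\textit{Step a.} Let $\bar A^n$ and $F_n$ be the averages of $A^n$ and $F$ over the cells of $\Gg_n$, with all other variables fixed. Then $\E^1\bar A^n_t=m_n[-r,t]$. Moreover, $F_n\to F$ in $L^1(\Omega;C(\T\times\Pp))$, because this holds for sums of products and averaging is a contraction. Since $m_n$ is constant on cells, $A^n$ and $\bar A^n$ have the same payoff against $m_n$ for the reward $F_n$. Therefore
\begin{equation}\label{eq:avg}
J(\bar A^n,m_n)-J(A^n,m_n)\to0 .
\end{equation}

\textit{Step b.} The process $\bar A^n$ need not be adapted, and we now correct this. Fix a grid of mesh $h$, let $s_j$ be the midpoint of $[t_{j-1},t_j]$, and put $a_j:=P_{t_j}\bar A^n_{t_{j-1}}$, where the operator acts on $\omega^0$. Up to null sets, $A^n_{t_{j-1}}$ is $\B_{s_j}\otimes\Hh_{s_j}$-measurable. Hence $a_j$ is $\F_{t_j}$-measurable, and by Fubini's theorem
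\[
\|a_j-\bar A^n_{t_{j-1}}\|\le\Delta(\Gg_n;s_j,t_j).
\]
Define $\hat A^n$ by \eqref{eq:step}. By \eqref{eq:steperr} and asymptotic causality, $\|\hat A^n-\bar A^n\|_1\to0$ if $h\to0$ slowly enough with $n$.

The measure $\hat m_n:=\Law(\hat\tau_n|\Gg)$ has distribution function $\E^1\hat A^n_t$, so $\E\,d(m_n,\hat m_n)\le\|\hat A^n-\bar A^n\|_1$. The claim follows from \eqref{eq:mod} and \eqref{eq:avg}.
\end{proof}

For the converse we build games in which agents have \emph{roles}. Take finitely or countably many roles $i$, determined by $U$ and having probabilities $p_i>0$. Give each role a \emph{window} $I_i\subset\T$, which is a nondegenerate closed interval at positive distance from the union of the other windows. Let $\theta_i$ increase affinely from $-1$ to $1$ on $I_i$ and be constant on either side. The reward of role $i$ is
\[
u_i(B,\theta_i(t),\mu)-\operatorname{dist}(t,I_i),
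\]
where the $u_i$ are measurable, uniformly bounded, and continuous in their last two arguments. We call $\alpha_i:=\theta_i(\tau)$ the \emph{action}. Expectations involving $\alpha_i$ are taken conditionally on the role being $i$.

Choose Lipschitz functions $\kappa_i$ equal to $1$ on $I_i$ and to $0$ on the other windows. Let $x_i(\mu)$ and $q_i(\mu)$ be the truncations to $[-1,1]$ of $p_i^{-1}\int\kappa_i\theta_i\,d\mu$ and $p_i^{-1}\int\kappa_i\theta_i^2\,d\mu$. Both are Lipschitz on $\Pp$. The following facts hold on every basis.

\begin{enumerate}
\item[(R1)] Projecting $\tau$ onto the agent's window preserves the action and removes the penalty. Thus a strategy gives a $\Cc$-equilibrium exactly when each role stops in its window and maximizes $\E\,u_i(B,\alpha_i,m)$ against $m=\Law(\tau|\Cc)$. When all roles stop in their windows, $x_i(m)=\E[\alpha_i|\Cc]$ and $q_i(m)=\E[\alpha_i^2|\Cc]$.
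\item[(R2)] Any $\B_{\min I_i}$-measurable $\xi$ with $|\xi|\le1$ is a feasible action. So is the \emph{coin with mean $\xi$}, the randomized action with values $\pm1$ and $\E[\alpha_i|\B]=\xi$.
\item[(R3)] If $t\ge\max I_i$, then $\E[\alpha_i|\B]$ is $\B_t$-measurable. Hence, for $Y\in L^2(\B)$,
\[
\E(\alpha_i-Y)^2=\E(\alpha_i-\E[Y|\B_t])^2+\|Y-\E[Y|\B_t]\|^2 .
\]
\end{enumerate}

\begin{proposition}\label{prop:some}
Let $\gamma\in(0,1)$, and let $(s_l,t_l)$ be finitely many disjoint open intervals with $0<s_l<t_l<1$. There are $c>0$ and a well-posed reward, not depending on $B$ and with deterministic $m^*$, with the following property. Every partition $\Cc$ with $\max_l\Delta(\Cc;s_l,t_l)>\gamma$ admits a $\Cc$-equilibrium with $\E\,d(m,m^*)\ge c$.
\end{proposition}

\begin{proof}
We treat one interval $(s,t)$. For several intervals, one uses a separate pair of roles for each, and the pairs do not interact.

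\smallskip
\textit{Step a.} There are two roles, \emph{leaders} and \emph{followers}. Both windows lie in $(s,t)$, and that of the leaders comes first. Write $\alpha$ and $\beta$ for their actions, and $x$ and $y$ for the corresponding functions $x_i$. With $K:=2/\gamma^2$, the payoffs of an action $a$ are
\[
u_{\rm lead}=a^2+a\big((K-1)x-Ky\big),\qquad u_{\rm fol}=-(a-x)^2 .
\]
In a weak equilibrium, $x(m)$ is known before the followers' window, by (R3). The followers therefore play $\beta=x$, so $y=x$ and the leaders earn $\E\alpha^2-\E x^2$. A coin with mean zero would earn $1$. Hence $x=0$, $\alpha=\pm1$ and $\beta=0$. This determines a deterministic measure $m^*$, and these actions do form a strong equilibrium.

\smallskip
\textit{Step b.} Let $\Cc$ be any partition. For strategies of the two roles that stop in their windows, put $x=\E[\alpha|\Cc]$, $y=\E[\beta|\Cc]$ and
\[
\Lambda(\alpha,\beta):=\tfrac K2\,\E(\beta-x)^2-\tfrac12\,\E x^2+\E\alpha^2 .
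\]
Both sets of strategies are convex and compact by Theorem \ref{thm:BC}. The moments $\E\alpha^2$ and $\E\beta^2$ are continuous affine functions of the strategies. So are $x$ and $y$, for the norm of $L^2$, because there are only countably many cells. As $\E[\beta x]=\E[yx]$, the function $\Lambda$ is continuous.

Let $\alpha^*$ maximize $\min_\beta\Lambda(\cdot,\beta)$, and let $x^*:=\E[\alpha^*|\Cc]$. Define
\begin{align*}
\Lambda_0(\alpha,\beta)&:=\Lambda(\alpha,\beta)-\tfrac{K-1}2\|x-x^*\|^2\\
&=\tfrac K2\,\E\beta^2-K\,\E[xy]+(K-1)\,\E[xx^*]+\E\alpha^2-\tfrac{K-1}2\|x^*\|^2 .
\end{align*}
Since $\Lambda_0\le\Lambda$ with equality at $\alpha=\alpha^*$, the strategy $\alpha^*$ also maximizes $\min_\beta\Lambda_0(\cdot,\beta)$. The function $\Lambda_0$ is continuous and affine in each strategy. By the minimax theorem, there is $\beta^*$ such that $(\alpha^*,\beta^*)$ is a saddle point of $\Lambda_0$.

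Thus $\beta^*$ minimizes $\E(\beta-x^*)^2$, and $\alpha^*$ maximizes $\E[\alpha^2+\alpha((K-1)x^*-Ky^*)]$, where $y^*:=\E[\beta^*|\Cc]$. By (R1), we have found a $\Cc$-equilibrium.

\smallskip
\textit{Step c.} Suppose that $\Delta(\Cc;s,t)>\gamma$. Choose a $\B_s$-measurable $\xi$ with $|\xi|\le1$ and $\|(I-P_t)\E[\xi|\Cc]\|\ge\gamma$. Comparing $\alpha^*$ with the coin with mean $\xi$ and using (R3), we get
\[
\tfrac K2\|x^*\|^2+1\ge\Lambda(\alpha^*,0)\ge\min_\beta\Lambda(\alpha^*,\beta)\ge\tfrac K2\gamma^2+\tfrac12 .
\]
Hence $\E|x(m)|\ge\|x^*\|^2\ge\gamma^2/2$. Since $x$ is Lipschitz and $x(m^*)=0$, the claim follows.
\end{proof}

In this game the true equilibrium survives the discretization alongside the spurious one. With a period before the noise starts, it can be eliminated.

\begin{proposition}\label{prop:all}
Let $r>0$, and let $(\Gg_n)$ be a discretization that is not asymptotically causal. There are a well-posed reward, a subsequence $(n_k)$ and $c>0$ such that every $\Gg_{n_k}$-equilibrium satisfies $\E\,d(m,m^*)\ge c$.
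\end{proposition}

\begin{proof}
\textit{Step a.} There are $0<s<t<1$ and $\gamma\in(0,1)$ with $\Delta(\Gg_n;s,t)>\gamma$ for infinitely many $n$. We can thus choose inductively indices $n_1<n_2<\dots$ and $\B_s$-measurable variables $\xi_k$ with $|\xi_k|\le1$ such that, for $\zeta_k:=\E[\xi_k|\Gg_{n_k}]$,
\begin{equation}\label{eq:choice}
\|(I-P_t)\zeta_k\|\ge\gamma,\qquad
\|\xi_j-\E[\xi_j|\Gg_{n_k}]\|^2\le\gamma^2/2\quad(j<k).
\end{equation}
Since $\xi_k$ is $\B_t$-measurable, we also have $\|\xi_k-\zeta_k\|\ge\gamma$. We regard $\xi_k$ and $\zeta_k$ as Borel functions of $B$ bounded by $1$.

Leaders and followers have windows as before, and again $u_{\rm fol}=-(a-x)^2$. We add two families of roles.

\emph{Reporter} $j\ge1$ has a window in $(s,t)$ and payoff $-(a-\xi_j)^2$, and therefore plays $\xi_j$. Let $v_j$ be the function $q_i-x_i^2$ for this role. Let also $v_0:=(q_{\rm fol}-2xy+x^2)/4$.

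\emph{Forecaster} $j\ge0$ has a window in $(-r,0)$ and payoff $-(a-v_j)^2$. Let $z_j$ be the function $x_i$ for this role.

By (R1) and (R3), in any $\Cc$-equilibrium on any basis, forecaster $j$ plays the constant $\E\,v_j(m)\in[0,1]$. That is,
\begin{equation}\label{eq:forecast}
z_0=\tfrac14\,\E(\beta-x)^2,\qquad z_j=\|\xi_j-\E[\xi_j|\Cc]\|^2\quad(j\ge1).
\end{equation}

It remains to specify the leaders' payoff. Define continuous functions on $\Pp$ by
\[
\chi_k:=2^{-k}\Big(z_k-\frac{\gamma^2}2\Big)^+\prod_{1\le j<k}(\gamma^2-z_j^+)^+,\qquad
f:=\min\Big\{1,\ \sum_{k\ge1}\chi_k+\frac2\gamma\sqrt{z_0^+}\Big\}.
\]
Let $[x]_f$ be the projection of $x$ onto $[-f,f]$, and set
\[
u_{\rm lead}:=a^2+aG,\qquad G:=\sum_{k\ge1}\chi_k\,(f\zeta_k-x)-(x-[x]_f).
\]
The series converge uniformly, so this defines a reward.

\smallskip
\textit{Step b.} In a weak equilibrium the followers play $\beta=x$, and each $\xi_j$ is $\Cc$-measurable. By \eqref{eq:forecast} all $z_j$ vanish. Hence all $\chi_k$ vanish, $f=0$ and $G=-x$. As in the previous proof, $x=0$ and $\alpha=\pm1$. The conditional law of every role's action is now a prescribed function of $B$, and these actions form a strong equilibrium. The reward is therefore well posed, with $x(m^*)=0$.

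\smallskip
\textit{Step c.} Consider any $\Gg_{n_k}$-equilibrium. By \eqref{eq:choice} and \eqref{eq:forecast}, $z_j\le\gamma^2/2$ for $1\le j<k$, and $z_k\ge\gamma^2$. So $\chi_k$ is a positive constant, all other $\chi_j$ vanish, $f$ is a constant, and $G$ is $\Gg_{n_k}$-measurable.

The leaders do not gain by switching to the coin with mean $f\xi_k$. Therefore
\[
0\ge\E[(f\zeta_k-x)G]=\chi_k\|x-f\zeta_k\|^2+\E\big[(x-f\zeta_k)(x-[x]_f)\big].
\]
The last term is nonnegative because $|f\zeta_k|\le f$. It follows that $x=f\zeta_k$.

By (R3) and \eqref{eq:choice}, $4z_0\ge f^2\gamma^2$. The definition of $f$ then gives $f\ge\min\{1,\chi_k+f\}$, which forces $f=1$. Hence $\E|x(m)|\ge\|\zeta_k\|^2\ge\gamma^2$, and we conclude because $x$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a). Proposition \ref{prop:suff} and the last part of Lemma \ref{lem:compact} give $\Lim(F,(\Gg_n))\subseteq\Weak(F)$. The opposite inclusion is in Theorem \ref{thm:limits}, so (b) holds.

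Assume (b), and let $F$ be well posed. By tightness, $(B,m_n)\to(B,m^*(B))$ in law. Applying \eqref{eq:stable} to $\Psi(b,\mu)=d(m^*(b),\mu)$ gives (c).

Proposition \ref{prop:some} shows that (c) implies (a). Finally, (c) implies (d) by Proposition \ref{prop:exist}, and for $r>0$ (d) implies (a) by Proposition \ref{prop:all}.
\end{proof}

\subsection{Quantization of the increments and of the Karhunen--Lo\`eve expansion}

\begin{remark}
Split $[0,1]$ into intervals of length at most $h_n\to0$. Let $\Gg_n$ be generated by one partition for each interval, depending only on the increments of $B$ in that interval. This is the kind of scheme used in \cite{CDL16}. If $\xi$ is $\B_s$-measurable, then $\E[\xi|\Gg_n]$ is $\B_{(s+h_n)\wedge1}$-measurable, by independence. Hence $\Delta(\Gg_n;s,t)=0$ once $h_n\le t-s$, and the sequence is asymptotically causal.
\end{remark}

Let now $(e_k)_{k\ge1}$ be an orthonormal basis of $L^2([0,1])$, and let $Z_k:=\int_0^1e_k\,dB$, so that $B_t=\sum_kZ_k\int_0^te_k$. A \emph{product partition} is a partition of the form
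\[
\Cc=\sigma\big(\phi_1(Z_1),\dots,\phi_N(Z_N)\big),
\]
where $N$ is finite and the $\phi_k$ are arbitrary Borel functions with countable range. We assume that
\begin{equation}\label{eq:link}
\inf_{k\ge1}\Big|\int_0^1\varphi\,e_ke_{k+1}\,du\Big|>0\qquad\text{for some }\varphi\in C([0,1]).
\end{equation}
The Karhunen--Lo\`eve expansion corresponds to $e_k(u)=\sqrt2\cos((k-\frac12)\pi u)$. With $\varphi(u)=\cos\pi u$, all the integrals in \eqref{eq:link} then equal $1/2$. The condition also holds for the usual cosine basis, with the same $\varphi$, and for the Legendre polynomials, with $\varphi(u)=u$.

\begin{theorem}\label{thm:KL}
Assume \eqref{eq:link}. Then no discretization by product partitions is asymptotically causal. Moreover, there are $c>0$ and a well-posed reward, not depending on $B$ and with deterministic $m^*$, such that every product partition $\Cc$ with
\begin{equation}\label{eq:half}
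\|\E[Z_1|\Cc]\|^2\ge1/2
\end{equation}
admits a $\Cc$-equilibrium with $\E\,d(m,m^*)\ge c$.
\end{theorem}

Condition \eqref{eq:half} holds eventually along any discretization. It also holds as soon as $\Cc$ reveals the sign of $Z_1$.

\begin{proof}
Suppose that $(\Cc_n)$ is an asymptotically causal sequence of product partitions satisfying \eqref{eq:half}. We derive a contradiction in Steps a--c. Write $Q_n:=\E[\,\cdot\,|\Cc_n]$ and $Z(f):=\int_0^1f\,dB$.

\smallskip
\textit{Step a.} Let $\|f\|\le1$, with $f$ supported in $[0,s]$. Truncating $Z(f)$ at level $R$ gives
\[
\|(I-P_t)Q_nZ(f)\|\le R\,\Delta(\Cc_n;s,t)+\|(|Z_1|-R)^+\|.
\]
Hence, for all $0<s<t<1$,
\begin{equation}\label{eq:gauss}
\sup\big\{\|(I-P_t)Q_nZ(f)\|:\ \|f\|\le1,\ f=f\one_{[0,s]}\big\}\to0 .
\end{equation}

We now bound these norms from below. By independence, $Q_nZ_k$ is a centered function of $Z_k$, and it vanishes for large $k$. Put $\rho_{n,k}:=\|Q_nZ_k\|^2=\E[Z_kQ_nZ_k]\in[0,1]$. In terms of the normalized Hermite polynomials $H_q$,
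\[
Q_nZ_k=\rho_{n,k}Z_k+\sum_{q\ge2}c_{n,k,q}H_q(Z_k),\qquad
\sum_{q\ge2}c_{n,k,q}^2=\rho_{n,k}(1-\rho_{n,k}).
\]
The $q$-th Wiener chaos is isometric to the space of symmetric functions in $L^2([0,1]^q)$. Under this isometry $H_q(Z_k)$ becomes $e_k^{\otimes q}$, and $P_t$ becomes multiplication by $\one_{[0,t]^q}$ (see \cite[Chapter 1]{Nua}). For $q\ge2$ and a finitely supported sequence $(b_k)$, orthonormality in the last $q-1$ variables gives
\[
\Big\|(I-P_t)\sum_kb_kH_q(Z_k)\Big\|^2
\ge\int_{(t,1]\times[0,1]^{q-1}}\Big(\sum_kb_ke_k^{\otimes q}\Big)^2
=\sum_kb_k^2\int_t^1e_k^2 .
\]
Let $D_n$ be the self-adjoint contraction of $L^2([0,1])$ with $D_ne_k=\rho_{n,k}e_k$. Summing over the chaoses, we obtain
\begin{equation}\label{eq:lower}
\|(I-P_t)Q_nZ(f)\|^2\ge\|\one_{(t,1]}D_nf\|^2+\sum_k\langle f,e_k\rangle^2\rho_{n,k}(1-\rho_{n,k})\int_t^1e_k^2 .
\end{equation}
The first term will rule out an abrupt drop of $k\mapsto\rho_{n,k}$, and the second a gradual one.

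\smallskip
\textit{Step b.} We claim that $\|D_n\varphi-\varphi D_n\|\to0$, where $\varphi$ acts by multiplication. The argument is the one behind Kasparov's lemma on pseudolocal operators (see \cite{HR}).

Cut $[0,1]$ into $M$ equal intervals, with indicators $\iota_1,\dots,\iota_M$. By \eqref{eq:gauss}, \eqref{eq:lower} and self-adjointness, $\|\iota_iD_n\iota_j\|\to0$ whenever $|i-j|\ge2$. Let $\varphi_M:=\sum_i\varphi(i/M)\iota_i$, and let $\delta_M$ be the modulus of continuity of $\varphi$ at $1/M$. Then
\[
D_n\varphi_M-\varphi_MD_n=\sum_{i,j}\big(\varphi(j/M)-\varphi(i/M)\big)\,\iota_iD_n\iota_j .
\]
The terms with $j=i+1$ act on mutually orthogonal subspaces and have mutually orthogonal ranges, so their sum has norm at most $\delta_M$. The same is true for $j=i-1$. Since $|\varphi-\varphi_M|\le\delta_M$, we get $\limsup_n\|D_n\varphi-\varphi D_n\|\le4\delta_M$, which proves the claim.

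Now
\[
\langle(D_n\varphi-\varphi D_n)e_k,e_{k+1}\rangle=(\rho_{n,k+1}-\rho_{n,k})\langle\varphi e_k,e_{k+1}\rangle .
\]
By \eqref{eq:link}, $\sup_k|\rho_{n,k+1}-\rho_{n,k}|\to0$. As $\rho_{n,1}\ge1/2$ and $\rho_{n,k}=0$ for large $k$, there are indices $k_n$ with $\rho_{n,k_n}\to1/2$.

\smallskip
\textit{Step c.} Along a subsequence, the probability measures $e_{k_n}^2\,du$ converge weakly to some $\lambda$. If $\lambda$ were a Dirac mass at $u_0$, we would have
\[
|\langle\varphi e_{k_n},e_{k_n+1}\rangle|\le\|(\varphi-\varphi(u_0))e_{k_n}\|\to0,
\]
contrary to \eqref{eq:link}. Hence there are $0<s<t<1$ with $\lambda[0,s)>0$ and $\lambda(t,1]>0$.

Take $f=e_{k_n}\one_{[0,s]}$ in \eqref{eq:lower} and keep only the term $k=k_n$ of the sum. Along the subsequence, its lower limit is at least $\frac14\lambda[0,s)^2\lambda(t,1]>0$. This contradicts \eqref{eq:gauss} and proves the first statement.

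\smallskip
\textit{Step d.} We claim that there is $M\ge3$ such that every product partition satisfying \eqref{eq:half} has
\[
\max_{1\le l\le M-2}\Delta\Big(\Cc;\frac lM,\frac{l+1}M\Big)>\frac1M .
\]
Otherwise, pick an exception for each $M$. By the monotonicity of $\Delta$ in $s$ and $t$, these partitions form an asymptotically causal sequence, which we have just excluded. The second statement now follows from Proposition \ref{prop:some}.
\end{proof}

\begin{remark}
We do not know whether (d) implies (a) in Theorem \ref{thm:main} when $r=0$. Also, Theorem \ref{thm:KL} does not cover partitions that quantize several coefficients jointly.
\end{remark}

\section{Convergence of discretized equilibria under monotonicity conditions}\label{sec:mon}

By Theorem \ref{thm:limits}, the approximate equilibria of a given game converge to $m^*$ along every discretization if and only if every correlated equilibrium has $m=m^*(B)$. We examine this in two classical regimes. The first is a pathwise form of the complementarity used in \cite{CDL17} and \cite[Section 4]{FP}, and the proof is the monotone iteration of \cite{MR}. The second is the monotonicity of \cite{LL}, with the coupling argument of \cite{CDL16}. We write $\le_p$ for first-order stochastic dominance.

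\begin{theorem}
Let $(\Gg_n)$ be any discretization, and let $(m_n,\tau_n)$ be $(\Gg_n,\varepsilon_n)$-equilibria with $\varepsilon_n\to0$.
\begin{enumerate}
\item[(i)] Suppose that $t\mapsto F(b,\omega^1,t,\mu')-F(b,\omega^1,t,\mu)$ is nondecreasing whenever $\mu\le_p\mu'$. Then there are strong equilibria with measures $\underline m$ and $\overline m$ such that every correlated equilibrium satisfies $\underline m(B)\le_pm\le_p\overline m(B)$. The distance from $m_n$ to this order interval tends to zero in probability. In particular, if all strong equilibria have the same measure $m^*$, then $m_n\to m^*$ in probability.
\item[(ii)] Suppose that $F=F_0(b,\omega^1,t)+F_1(b,t,\mu)$ for rewards $F_0$ and $F_1$ with
\[
\int_\T\big(F_1(b,t,\mu)-F_1(b,t,\mu')\big)(\mu-\mu')(dt)<0\qquad\text{for all $b$ and }\mu\ne\mu'.
\]
Then $F$ is well posed, and $m_n\to m^*$ in probability.
\end{enumerate}
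\end{theorem}

Both parts use the following observation. Let $A$ be a strategy on any basis. Since $B$ is a $(\B_t)$-Brownian motion, $A^\circ_t:=\E[A_t|\sigma(B)\otimes\Hh]$ defines a strategy $\tau^\circ$ on the canonical basis. The triples $(B,\omega^1,\tau)$ and $(B,\omega^1,\tau^\circ)$ have the same law. Hence, against a measure that is a function of $B$, the optimal value is the same on all bases.

\begin{proof}[Proof of (i)]
Fix a measure $m'=m'(B)$. On the canonical basis an optimal strategy exists by Theorem \ref{thm:BC}. For any such strategy, almost all sections $\tau(\cdot,v)$ are optimal stopping times. The optimal stopping times are stable under increasing limits. They are also stable under maxima, because
\[
J(\sigma\vee\tau,\cdot)+J(\sigma\wedge\tau,\cdot)=J(\sigma,\cdot)+J(\tau,\cdot).
\]
So there is a largest one, $\tau'$. By the observation above, every strategy that is optimal against $m'$, on any basis, is a.s. at most $\tau'$.

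Let now $\tau$ be optimal, on some basis, against a measure $m\le_pm'$. By the hypothesis,
\begin{align*}
J(\tau\vee\tau',m')-J(\tau',m')&\ge J(\tau\vee\tau',m)-J(\tau',m)\\
&=J(\tau,m)-J(\tau\wedge\tau',m)\ge0 .
\end{align*}
Thus $\tau\vee\tau'$ is optimal against $m'$, and so $\tau\le\tau'$.

Start from $m^0:=\delta_1$. Let $\tau^j$ be the largest optimal stopping time against $m^j$, and let $m^{j+1}:=\Law(\tau^j|\Gg)$. By the comparison just proved, both sequences decrease. By \eqref{eq:mod}, their limits form a strong equilibrium $(\overline m,\overline\tau)$.

If $(m,\tau)$ is a correlated equilibrium with $m\le_pm^j$, then $\tau\le\tau^j$. Since $\sigma(B)\subseteq\Cc\subseteq\B$, it follows that
\[
m=\Law(\tau|\Cc)\le_p\Law(\tau^j|\Cc)=m^{j+1}.
\]
By induction, $m\le_p\overline m$. The lower bound is symmetric, starting from $\delta_{-r}$. The convergence follows from Lemma \ref{lem:compact} and \eqref{eq:stable}, applied to the distance from the order interval.
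\end{proof}

\begin{proof}[Proof of (ii)]
Let $(m,\tau)$ and $(m',\sigma)$ be correlated equilibria. Couple $m$ and $m'$ so that they are conditionally independent given $B$. In the first equilibrium, compare $\tau$ with $\sigma^\circ$. Since $(B,m)$ is $\Cc$-measurable and $\Law(\sigma^\circ|B)=\E[m'|B]$, optimality gives
\[
\E F_0(B,\omega^1,\tau)+\E\int F_1(B,t,m)\,m(dt)\ge\E F_0(B,\omega^1,\sigma)+\E\int F_1(B,t,m)\,m'(dt).
\]
Adding the symmetric inequality and using strict monotonicity, we get $m=m'$ a.s. Two conditionally independent variables that coincide are functions of the conditioning variable. So all correlated equilibria share one measure $m^*(B)$.

A correlated equilibrium $(m,\tau)$ exists by Proposition \ref{prop:exist} and Lemma \ref{lem:compact}, and then $(m^*,\tau^\circ)$ is a strong equilibrium. The convergence follows as in (i).
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:dense}}\label{app}

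We hide the extra randomness of the equilibrium in short stretches of the Brownian path. This device is standard when weak stopping rules are approximated by strong ones (compare \cite{CDL17}). Here we must also check that it gives a deviating agent no useful information.

\smallskip
\textit{Step a.} Let $(m,A)$ be a $\Cc$-equilibrium with law $\lambda$, where $\Cc\supseteq\sigma(B)$, and fix $\vartheta>0$. By Lemma \ref{lem:step}, there is a strategy $A'$ of the form \eqref{eq:step} with $\|A-A'\|_1\le\vartheta$ and $a_j=a_j(S_j,\omega^1)$. Here $S_j$ is $\B_{t_j}$-measurable with finitely many values, and each $a_j(k,\cdot)$ is $\Hh_{t_j}$-measurable.

Choose also a $\Cc$-measurable random measure $m'$ with finitely many values and $d(m,m')\le\vartheta$. Put $S_{N+1}:=m'$, and recall that $t_{N+1}=1$. If $t_j<0$, then $S_j$ is constant, so from now on $j$ runs over the indices in $\{1,\dots,N+1\}$ with $t_j>0$.

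\smallskip
\textit{Step b.} Label the values of $S_j$ by $1,2,\dots$, and let
\[
G_j(k):=\pr\big(S_j\le k\,\big|\,B,(S_i)_{i<j}\big).
\]
This depends on $B$ only through $B_{\cdot\wedge t_j}$, because the later increments are independent of $\B_{t_j}$. Enlarge the space by independent uniform variables $V'_j$, generating a $\sigma$-algebra $\mathcal I$, and set
\[
V_j:=(1-V'_j)\,G_j(S_j-1)+V'_j\,G_j(S_j).
\]
Given $B$ and $(S_i,V'_i)_{i<j}$, the variable $V_j$ is uniform. So the $V_j$ are independent of each other and of $B$. By induction, $S_j$ is a.s. a function of $B_{\cdot\wedge t_j}$ and $(V_i)_{i\le j}$. For $j\le N$, the variable $V_j$ is $\B_{t_j}\vee\mathcal I$-measurable.

Revealing $\mathcal I$ at the start does not change the optimal value against a $\B$-measurable measure, since any strategy can be averaged over the $V'_j$.

\smallskip
\textit{Step c.} Let $W^j$ be a Brownian motion on $[0,1]$ that generates the same $\sigma$-algebra as $V_j$, up to null sets. For small $\delta>0$, define $\tilde B$ by replacing the increments of $B$ on each interval $[t_j-\delta,t_j]$ with those of $t\mapsto\sqrt\delta\,W^j_{(t-t_j+\delta)/\delta}$.

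Then $\tilde B$ is a Brownian motion in its own filtration, and $\tilde B\to B$ uniformly as $\delta\to0$. Since both have the same law, Lusin's theorem gives $g(\tilde B)\to g(B)$ in probability for every Borel map $g$ into a separable metric space. We use this for the map $b\mapsto F(b,\cdot)\in L^1(\Omega^1;C(\T\times\Pp))$, and for the index $g_0(b)$ of the cell of $\Cc_0$ containing $b$.

As $\delta\downarrow0$, the $\sigma$-algebras $\sigma(\tilde B_{\cdot\wedge t_j})$ increase to $\sigma(B_{\cdot\wedge t_j},(V_i)_{i\le j})$, up to null sets. Hence there are functions $\tilde S_j$ of $\tilde B_{\cdot\wedge t_j}$, with values in the range of $S_j$, such that $\pr(\tilde S_j\ne S_j)\to0$.

We now regard $\tilde B$ as the canonical process. Let $\tilde\tau$ be the strategy obtained from $A'$ by substituting $\tilde S_j$ for $S_j$. Define
\[
\Cc_1:=\sigma\big(g_0(\tilde B),\tilde S_{N+1}\big),\qquad
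\tilde m:=\Law(\tilde\tau|\Cc_1),\qquad
\hat m:=\Law\big(\tau'\,\big|\,g_0(B),m'\big).
\]
There are finitely many cells and their indicators converge in probability, so $\tilde m\to\hat m$ in probability as $\delta\to0$.

Since $g_0(B)$ and $m'$ are $\Cc$-measurable, $\Law(\tau|g_0(B),m')=\E[m|g_0(B),m']$. This measure is within $\vartheta$ of $m'$, and within $\vartheta$ of $\hat m$ in mean. Therefore $\E\,d(\hat m,m)\le3\vartheta$.

\smallskip
\textit{Step d.} For $t<1-\delta$, the path $\tilde B_{\cdot\wedge t}$ is $\B_{t+\delta}\vee\mathcal I$-measurable. So, if $\sigma$ is any strategy for $\tilde B$, then $(\sigma+\delta)\wedge1$ is a strategy on the original basis with $\mathcal I$ revealed. Uniformly in $\sigma$, as $\delta\to0$,
\begin{align*}
\E\,F(\tilde B,\omega^1,\sigma,\tilde m)&=\E\,F\big(B,\omega^1,(\sigma+\delta)\wedge1,\hat m\big)+o(1)\\
&\le\sup_{\sigma'}J(\sigma',\hat m)+o(1).
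\end{align*}
On the other hand, $\E\,F(\tilde B,\omega^1,\tilde\tau,\tilde m)\to J(A',\hat m)$. By \eqref{eq:mod} and the optimality of $A$ against $m$,
\[
\sup_{\sigma'}J(\sigma',\hat m)-J(A',\hat m)\le2w(4\vartheta).
\]
Choosing first $\vartheta$ and then $\delta$ small, we obtain a $(\Cc_1,\eta)$-equilibrium $(\tilde m,\tilde\tau)$ whose law is within $\eta$ of $\lambda$.

If the equilibrium is weak, take instead $\tilde m:=\Law(\tilde\tau|\tilde B)$ and $\hat m:=\Law(\tau'|\B_1)$. These are the same function of $(\tilde S_j)_{j\le N}$ and of $(S_j)_{j\le N}$, respectively. Hence again $\tilde m\to\hat m$ in probability, and now $\E\,d(\hat m,m)\le\|A-A'\|_1\le\vartheta$. The same estimates then give the required $(\Gg,\eta)$-equilibrium. \qed

\end{document}
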